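# Minimax Limits for Panel Quantile Regression with Common Shocks and Many Aggregate Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many aggregate controls a fixed-effects panel quantile regression with common shocks can absorb. There are $N$ units, $T$ independent periods and $k\le T$ controls with unrestricted coefficients, and the conditional error distribution functions have $s\ge2$ bounded derivatives. We show that, up to logarithms, every estimator of the slope of interest has worst-case error at least
$$T^{-1/2}+\min\big\{(k/T)^{s/2},\ (k/T)^{(s+1)/2}+(k/T)^{3/4}N^{-1/2}\big\}.$$
This holds even when the regressor of interest is randomly assigned and the controls are i.i.d. sub-Gaussian variables independent of the shocks. An exponential-time estimator attains the bound up to logarithms when these controls are standard Gaussian, the errors have bounded second moments and $k=o(T/\log^3T)$. In that design, a wide cross section is therefore worth exactly one derivative. For $s=2$ and $N\ge T$, the frontier for $\sqrt T$-consistent estimation is $k=T^{2/3}$, up to logarithms, whereas the standard estimator can be asymptotically biased already at $k\asymp T^{1/2}$.

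## 1 Introduction

Fixed-effects quantile regression (FEQR; Koenker, 2004) is often applied to panels with many units and a moderate number of periods. Such regressions commonly include aggregate controls, such as interest rates, asset-pricing factors and their lags. These variables are the same for all units, and their number usually looks negligible beside the $NT$ observations.

For independent units, FEQR is now well understood. Kato, Galvao and Montes-Rojas (2012) and Galvao, Gu and Volgushev (2020) obtain centred normal limits in long panels. Chiang and Wu (2026) and Arellano, Higgins and Weidner (2026) derive the incidental parameter bias. For comparable $N$ and $T$, Chiang, Galvao, Wei and Wu (2026) show that even a full set of time effects adds a bias of order only $1/N$.

Chiang, Galvao and Wei (2026), henceforth CGW, allow for pervasive common shocks. They prove $\sqrt T$-asymptotic normality under $(\log N)^2/T\to0$, so the number of unit effects is almost unrestricted. The key is that cross-sectional averaging turns the quantile score into a smooth function of the parameters, which they call *DGP-induced smoothing*. Their theory keeps the number of regressors fixed.

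We determine how far that restriction can be relaxed for aggregate regressors, and how much the cross section helps. The obstacle is as follows. The slope describes quantiles taken over both common and idiosyncratic shocks, so it depends on the law of the aggregate variation that the controls leave unexplained. A cross section can reveal the total aggregate movement in a period, but not how it divides between controls and shock. That division must be learnt from $T$ observations, however large $N$ is.

We obtain three results, all for controls independent of the shocks.

1. Theorem 1 gives a minimax lower bound for every $N$ and every $k\le T$, for controls with i.i.d. sub-Gaussian entries. Under CGW's smoothness condition, no estimator is uniformly $\sqrt T$-consistent once $k\gg T^{2/3}(\log T)^{5/3}$.
2. Theorem 2 attains the bound up to logarithms, for standard Gaussian controls, errors with bounded second moments and $k=o(T/\log^3T)$. As $N$ grows, the frontier for $k$ moves from $T^{1-1/s}$ to $T^{1-1/(s+1)}$ and then stops.
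3. Theorem 3 shows, in the same design with $k\le\min(N,T^{2/3})$, that FEQR keeps its limit when $k=o(\sqrt T)$. An example shows that this condition cannot be weakened, even with infinitely smooth errors and controls that are pure noise.

The closest results concern a single sample of size $n$ with $k$ nuisance parameters. Plug-in procedures acquire a bias at $k\asymp\sqrt n$ in Mammen (1996), Cattaneo, Jansson and Ma (2019) and Lin, Su, Mou, Ding and Wainwright (2024). Theorem 3 is a panel instance of that phenomenon. Lin et al. show that the jackknife reaches almost $n^{2/3}$ for three times differentiable estimating functions. In a wide panel our estimator reaches this exponent with two derivatives, and reaches $3/4$ with three. Koltchinskii and Zhilova (2021) obtain the minimax rate $n^{-1/2}+(k/n)^{s/2}$ for $s$-smooth functionals of a Gaussian mean, which has the form of our rate for bounded $N$. Our contribution is the dependence on $N$: the gain of one derivative, the intermediate regime, and the impossibility of any further gain. We know of no earlier result of this kind.

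Several ingredients are borrowed. The lower bound uses the second-moment method (Ingster and Suslina, 2003). Hiding an oscillation along an unknown direction is familiar from the computational lower bounds of Diakonikolas, Kane and Stewart (2017) and Bruna, Regev, Song and Tang (2021). Our estimator uses simulation–extrapolation (Cook and Stefanski, 1994) and a centre-of-symmetry criterion in the spirit of Schuster and Narvarte (1973). El Karoui and Purdom (2018) also treat estimation error in residuals as Gaussian noise to be removed.

Section 2 sets out the model, Section 3 states the main results, Section 4 discusses inference, and Section 5 concludes. Proofs are in the Appendix.

### Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, and $a\wedge b=\min(a,b)$. The variables $\zeta,\zeta_1,\zeta_2,\dots$ are standard normal and independent of each other and of everything else, with distribution function $\Phi$. Positive constants $c,C$ do not depend on $(N,T,k)$ or on the member of the model class. Limits are taken as $T\to\infty$, while $N$, $k$ and the data-generating process may vary with $T$. Stochastic orders are therefore uniform over the class.

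## 2 Model and Estimation

Fix $\tau\in(0,1)$, integers $p\ge1$ and $s\ge2$, and a constant $L$. For $i\le N$ and $t\le T$, let
$$Y_{it}=\alpha_{i0}+X_{it}'\beta_0+W_t'\theta_0+\epsilon_{it},\qquad (X_{it},\epsilon_{it})=g_i(B_t,U_{it}).\tag{1}$$
The target is $\beta_0\in\mathbb R^p$. The unit effects and $\theta_0\in\mathbb R^k$ are unrestricted. The common shocks $B_t$ are i.i.d., and so are the idiosyncratic shocks $U_{it}$. These two families and the $T\times k$ matrix $W$ with rows $W_t'$ are mutually independent. This is CGW's model with common shock $(B_t,W_t)$ and regressor $(X_{it},W_t)$.

Let $F_i(\cdot\mid x,b)$ and $F_i(\cdot\mid x)$ be the conditional distribution functions of $\epsilon_{it}$ given $(X_{it},B_t)$ and given $X_{it}$. We write $f_i$ for the corresponding conditional and marginal densities.

**Assumption 1 (Moments).** For all $i$, $\|X_{it}\|\le L$, $\operatorname{Var}(X_{it})\succeq L^{-1}I$ and $E\epsilon_{it}^2\le L$.

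**Assumption 2 (Smoothness).** For all $i,x,b$, the function $F_i(\cdot\mid x,b)$ has $s$ continuous derivatives, each bounded by $L$. Moreover, $F_i(0\mid x)=\tau$ and $f_i(0\mid x)\ge1/L$.

**Assumption 3 (Controls).** The entries of $W$ are i.i.d. with a fixed, known, sub-Gaussian law of mean zero and variance one.

CGW's smoothness condition corresponds to $s=2$. Put $\psi_{it}=\tau-1\{\epsilon_{it}\le0\}$, $\gamma_i=E[f_i(0\mid X_{it})X_{it}]/f_i(0)$ and $\ddot X_{it}=X_{it}-\gamma_i$. Define
$$m_t=\frac1N\sum_i\psi_{it}\ddot X_{it},\qquad \bar m=\frac1T\sum_tm_t,$$
$$\Gamma_N=\frac1N\sum_iE[f_i(0\mid X_{it})\ddot X_{it}\ddot X_{it}'],\qquad \Sigma_N=\operatorname{Var}(E[m_t\mid B_t]).$$
The assumptions give $\|\gamma_i\|\le L$ and $\Gamma_N\succeq L^{-2}I$.

Let $\mathcal P$ be the class of models (1) satisfying Assumptions 1 and 2. Let $\mathcal P_0\subset\mathcal P$ consist of those models in which all $g_i$ coincide, $X_{it}$ is independent of $B_t$, $f_i(0\mid x,b)\ge1/L$ and $(\Sigma_N)_{11}\ge1/L$. With bounded controls, members of $\mathcal P_0$ meet CGW's Assumptions 1–6 for each fixed $k$. Our lower bound holds on $\mathcal P_0$, and our upper bounds hold on $\mathcal P$.

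With $\rho_\tau(u)=u(\tau-1\{u<0\})$, the FEQR estimator is any measurable choice of
$$(\hat\alpha,\hat\beta,\hat\theta)\in\arg\min\sum_{i,t}\rho_\tau(Y_{it}-\alpha_i-X_{it}'\beta-W_t'\theta).\tag{2}$$
Our benchmark for an estimator $\beta^\dagger$ is the representation
$$\beta^\dagger-\beta_0=\Gamma_N^{-1}\bar m+o_p(T^{-1/2}).\tag{3}$$
The $m_t$ are bounded, centred and i.i.d., with variance $\Sigma_N+O(1/N)$. Hence (3) yields CGW's limit $\mathcal N(0,V)$, with $V=\Gamma^{-1}\Sigma\Gamma^{-1}$, whenever $N\to\infty$, $\Gamma_N\to\Gamma$ and $\Sigma_N\to\Sigma$.

## 3 Asymptotic Theory

Throughout, let
$$\kappa=k/T,\qquad \varrho=\min\big\{\kappa^{s/2},\ \kappa^{(s+1)/2}+\kappa^{3/4}N^{-1/2}\big\}.$$

### 3.1 A Lower Bound for All Estimators

**Theorem 1 (Minimax lower bound).** *Suppose Assumption 3 holds and $L\ge L_0(\tau,p,s)$. There are $c>0$ and $T_0$ such that, for all $T\ge T_0$, $N\ge1$ and $1\le k\le T$,*
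$$\inf_{\beta^\dagger}\ \sup_{P\in\mathcal P_0}P\Big(\|\beta^\dagger-\beta_0\|\ge c\big\{T^{-1/2}+\varrho\,(\log T)^{-s-1/2}\big\}\Big)\ge\frac25 .$$
*The infimum is over all estimators, including randomised ones.*

The proof is given in Section A.1.

**Remark 1 (Intuition behind Theorem 1).** Uncertainty about $\theta_0$ blurs the location of each cross section by about $\sqrt\kappa$. We give each period's distribution function a random oscillation with a slightly shorter wavelength. Smoothness allows its height to be about $\kappa^{s/2}$.

Under the null, the oscillations average out over time. Under the alternative, they have a tendency of size $A$ to be positive at the $\tau$-quantile, which moves the slope by about $A\kappa^{s/2}$. The information about this tendency in one period is at most about $A^2\min(1,N\kappa^{s-1/2})$. We show that the unknown coefficients conceal total information of almost $k$. The largest $A\le1$ within this budget gives $\varrho$. The information saturates in $N$ because a large cross section reveals the period's oscillation completely, and nothing more. ◊

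**Remark 2 (Other designs).** The proof uses Assumption 3 only through the sparse eigenvalue event (8). It applies to any design, including a fixed or serially dependent one, for which that event has probability tending to one. ◊

### 3.2 Attaining the Bound

Let the controls be standard Gaussian. Put $R=(\kappa\log T)^{1/2}$ and $M=\lceil s/2\rceil$, and write $\nabla_hg(r)=g(r+h)-g(r)$. Define weights $c_j$ by
$$(1-x^4)(1-x)^M=1-\sum_{j=1}^{M+4}c_jx^j.$$
Then $\sum_jc_j=1$, and every function $g$ satisfies
$$g(0)-\sum_jc_jg(jh)=(-1)^M\{\nabla_h^Mg(0)-\nabla_h^Mg(4h)\}.\tag{4}$$

Split the periods into seven blocks $I_1,\dots,I_7$ of length $n=\lfloor T/7\rfloor$, and proceed as follows.

1. On $I_1$, regress $Y_{1t}$ on $(1,X_{1t},W_t)$ by least squares. Let $\check\theta$ be the coefficient on $W_t$.
2. On $I_2$, compute the FEQR $(\tilde\alpha,\tilde\beta)$ of $Y_{it}-W_t'\check\theta$ on $X_{it}$. Put $e_{it}(\theta)=Y_{it}-\tilde\alpha_i-X_{it}'\tilde\beta-W_t'\theta$.
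3. Let $\tilde\gamma_i$ be the average of $X_{it}$ over those $t\in I_3$ with $|e_{it}(\check\theta)|\le T^{-1/3}$, or zero if there are none.
4. Reading $\Phi(-e/0)$ as $1\{e\le0\}$, define
$$\hat G_\theta(r)=-\frac1{Nn}\sum_i\sum_{t\in I_4}(X_{it}-\tilde\gamma_i)\,\Phi\Big(-\frac{e_{it}(\theta)}{\sqrt r}\Big),\qquad \hat H(\theta,h)=\nabla_h^M\hat G_\theta(0).$$
Choose $\tilde\theta$ in a finite $T^{-1}$-net of the ball $\{\|\theta-\check\theta\|\le R\}$ to minimise
$$\mathcal C(\theta)=\sup_{\|v\|\le2R,\ 0\le h\le4R^2}\|\hat H(\theta+v,h)-\hat H(\theta-v,h)\|.$$
5. Repeat step 1 on $I_5$ and $I_6$ to obtain $\check\theta_5$ and $\check\theta_6$. Let $\hat r$ be $(\check\theta_5-\tilde\theta)'(\check\theta_6-\tilde\theta)$, clipped to $[0,4R^2]$.
6. On $I_7$, let $\hat\beta(r)$ be the FEQR slope of $Y_{it}-W_t'\tilde\theta-\sqrt r\,\zeta_t$ on $X_{it}$. Return $\sum_jc_j\hat\beta((j-1)\hat r)$.

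Let $\hat\beta^*$ be the average of the seven outputs obtained by relabelling the blocks cyclically. For $s=2$, the last step returns $\hat\beta(0)+\hat\beta(3\hat r)-\hat\beta(4\hat r)$.

**Theorem 2 (Upper bound).** *Suppose Assumptions 1–3 hold with standard Gaussian controls, and $k(\log T)^3/T\to0$. Then, with no restriction on $N$,*
$$\hat\beta^*-\beta_0=\Gamma_N^{-1}\bar m+O_p\big(\varrho\,(\log T)^{(s+1)/2}\big)+o_p(T^{-1/2}).$$

The proof is given in Section A.2.

**Remark 3 (The source of the extra derivative).** Using $\tilde\theta$ in place of $\theta_0$ adds Gaussian noise of variance $r_0=\|\tilde\theta-\theta_0\|^2$, and step 6 extrapolates to zero noise. By (4), the extrapolation error is governed by the difference between the means of $\hat H(\cdot,r_0)$ at $\theta_0$ and at its reflection $2\tilde\theta-\theta_0$. Smoothness alone bounds this difference by $CR^s$.

The mean of $\hat H$ is symmetric about $\theta_0$. Choosing $\tilde\theta$ as an approximate centre of symmetry therefore reduces the difference to the uniform sampling error of $\hat H$. In a wide panel, DGP-induced smoothing makes each period's contribution to $\hat H$ of order $R^s$, so that sampling error is of order $R^{s+1}$. ◊

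Comparing $\varrho$ with $T^{-1/2}$ in Theorems 1 and 2 gives the frontier.

**Corollary 1 (The number of admissible controls).** *Let the controls be standard Gaussian, $L\ge L_0$, $k\asymp T^a$ with $0<a<1$, and $N\asymp T^\nu$ with $\nu\ge0$. Put*
$$a^*=\max\Big\{1-\frac1s,\ \min\Big(\frac{1+2\nu}3,\ 1-\frac1{s+1}\Big)\Big\}.$$
*If $a<a^*$, then $\hat\beta^*$ satisfies (3) uniformly on $\mathcal P$. If $a>a^*$, no estimator is $\sqrt T$-consistent uniformly on $\mathcal P_0$.*

For $s=2$, the three regimes are as follows.

| Cross section | Frontier for $k$, up to logarithms |
|---|---|
| $N\le T^{1/4}$ | $T^{1/2}$ |
| $T^{1/4}\le N\le T^{1/2}$ | $T^{1/3}N^{2/3}$ |
| $N\ge T^{1/2}$ | $T^{2/3}$ |

### 3.3 The Standard Estimator

Write $f_{it}=f_i(0\mid X_{it},B_t)$, and let $\dot f_{it}$ be the derivative of that conditional density at zero. Define
$$\bar f=\frac1N\sum_if_i(0),\quad \bar\psi_t=\frac1N\sum_i\psi_{it},\quad v_t=\frac1N\sum_if_{it}\ddot X_{it},\quad \dot v_t=\frac1N\sum_i\dot f_{it}\ddot X_{it},$$
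$$\mu_N=-\Gamma_N^{-1}\Big\{\frac{E[v_t\bar\psi_t]}{\bar f}+\frac{E[\dot v_t]\,E[\bar\psi_t^2]}{2\bar f^2}\Big\}.$$

**Theorem 3 (FEQR with many controls).** *Suppose Assumptions 1–3 hold with standard Gaussian controls, and $1\le k\le\min(N,T^{2/3})$.*

*(i) $\hat\beta-\beta_0=\Gamma_N^{-1}\bar m+O_p(\kappa)+o_p(T^{-1/2})$. In particular, $\hat\beta$ satisfies (3) if $k=o(\sqrt T)$.*

*(ii) If $s\ge3$, then $\hat\beta-\beta_0=\Gamma_N^{-1}\bar m+\kappa\mu_N+o_p(\kappa+T^{-1/2})$.*

The proof is given in Section A.3. Without common shocks, $E[v_t\bar\psi_t]=0$ and $E\bar\psi_t^2=\tau(1-\tau)/N$, so $\mu_N=O(1/N)$. With them, $\mu_N$ need not vanish, as the next section shows.

## 4 Statistical Inference

**Intervals centred at FEQR.** Let $X_{it}$ be a fair $0$–$1$ variable, $\eta_t$ a fair sign and $u_{it}$ standard normal, all independent. Let $g$ and $q$ be the density and $\tau$-quantile of $\eta_t+u_{it}$, and set
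$$\epsilon_{it}=(1+X_{it})(\eta_t+u_{it}-q).$$
This is a bounded-shock version of the location-scale design in CGW's simulations. For every $s$, it lies in $\mathcal P_0$ once $L$ is large.

Direct calculation gives $\gamma_i=1/3$, $\Gamma_N=g(q)/6$, $\bar f=3g(q)/4$, $E[v_t\bar\psi_t]=0$ and $E\dot v_t=-g'(q)/12$. With $\varsigma^2=\operatorname{Var}\Phi(q-\eta_t)>0$ and $N\to\infty$,
$$V=\frac{\varsigma^2}{g(q)^2},\qquad \mu_N\to\mu=\frac{4\varsigma^2g'(q)}{9g(q)^3}.$$
Since $g'(q)/g(q)=\tanh q-q$, we have $\mu\ne0$ for every $\tau\ne1/2$.

Take such a $\tau$, Gaussian controls and $N\ge T$. If $k/\sqrt T\to c>0$, Theorem 3 gives $\sqrt T(\hat\beta-\beta_0)\to_d\mathcal N(c\mu,V)$. The usual interval then undercovers even if $V$ is known. If $\sqrt T\ll k\le T^{2/3}$, its coverage tends to zero. Both statements hold when $\theta_0=0$.

**Intervals centred at $\hat\beta^*$.** Suppose the conditions of Theorem 2 hold and $\varrho(\log T)^{(s+1)/2}=o(T^{-1/2})$. The proof shows that each of the seven outputs satisfies (3), with $\bar m$ computed on its own final block. They are thus asymptotically independent and identically normal. For any coordinate of $\Gamma_N^{-1}m_t$ whose variance is bounded away from zero, their Student statistic converges to $t_6$. This gives asymptotically exact intervals in the manner of Ibragimov and Müller (2010).

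## 5 Conclusion

Under common shocks, aggregate controls must be counted against the number of periods. For independent Gaussian controls and $s=2$, a wide cross section raises their admissible number from $T^{1/2}$ to $T^{2/3}$, up to logarithms. No number of units and no choice of estimator raises it further.

Our bounds differ by a power of $\log T$. The lower bound is a worst-case statement, whose least favourable models vary with $T$ and have dense $\theta_0$. The estimator serves to show that the exponents are sharp: it relies on the known Gaussian design, and its fourth step searches exponentially many points. We do not settle whether the rate is attainable in polynomial time or with an unknown design.

# Appendix

### Notations

Put $F_{it}=F_i(\cdot\mid X_{it},B_t)$. Let $\mathcal F$ be generated by all regressors, controls, common shocks and $\zeta_t$. Given $\mathcal F$, the errors $\epsilon_{it}$ are independent with distribution functions $F_{it}$. Define
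$$G(r)=\frac1N\sum_iE\big[\ddot X_{it}\{\tau-F_i(\sqrt r\,\zeta\mid X_{it})\}\big].$$
Then $G(0)=0$. Also $G$ is $C$-Lipschitz, because adding independent centred noise of variance $h$ changes the mean of $F_i$ by at most $Lh/2$. Symbols introduced within a proof are local to it.

## A Proof of the Main Results

### A.1 Proof of Theorem 1

Steps 1–5 assume $k\ge\sqrt T$. The integer $J\ge\log T$ and the number $A\in(0,1]$ are chosen in Step 5.

**Step 1: a random oscillation.** Let $K(u)=J^{-1}\sum_{|l|<J}(1-|l|/J)e^{\mathrm ilu}\ge0$ be the normalised Fejér kernel, and put
$$\varphi_j(u)=K(u-2\pi j/J)\cos(2Ju),\qquad j=1,\dots,J.$$
Each $\varphi_j$ has frequencies in $\Lambda=\{\lambda\in\mathbb Z:J<|\lambda|<3J\}$. The $J$ translates of $K$ sum to one. Together with Parseval's identity, this gives
$$\sum_j|\varphi_j|\le1,\qquad \frac1{2\pi}\int_0^{2\pi}\varphi_j^2=\frac{2J^2+1}{6J^3}\in\Big[\frac1{3J},\frac1{2J}\Big].\tag{5}$$

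Take independent fair signs $\xi_1,\dots,\xi_J$ and an independent uniform phase $\omega\in[0,2\pi)$. Set $S(u)=\sum_j\xi_j\varphi_j(u-\omega)$. This process is centred and stationary. Its covariance function $\mathcal K$ has nonnegative Fourier coefficients supported on $\Lambda$, and $\mathcal K(0)\in[1/3,1/2]$. Since $|S|\le1$, Bernstein's inequality for trigonometric polynomials gives $|S^{(l)}|\le(3J)^l$.

**Step 2: two models.** Put $\delta=(3J)^{-s}$ and $\sigma^2=1/(4\log T)$. Let $f_*$ be the density of the sum of independent $\mathcal N(0,1)$ and $\mathrm{Unif}[-\pi,\pi]$ variables. It is positive and has bounded derivatives of every order. Every translate of it is uniform modulo $2\pi$.

In Model 0, the shock $B_t$ has three independent parts: the signs and phase of a copy $S_t$ of $S$; a fair sign $\nu_t$; and a variable $\eta_t\sim\mathcal N(0,\sigma^2)$ conditioned on $[-1,1]$. The coordinates of $X_{it}$ are independent fair $0$–$1$ variables, independent of $B_t$. Write $x_{it}$ for the first. Given $(X_{it},B_t)$, draw $u_{it}$ from
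$$f_*(u-x_{it}\nu_t)\{1+x_{it}\,\delta S_t'(u)\},\tag{6}$$
and set $Y_{it}=W_t'\theta_0+\eta_t+u_{it}$. The function (6) is a density, because $|\delta S_t'|\le1/(3J)$ and $S_t'$ integrates to zero over a period.

Let $q$ be the $\tau$-quantile of $\eta_t+u_{it}$ given $x_{it}=1$ in Model 0. Model 1 differs only in that $B_t$ has density $1+AS_t(q-\eta_t)$ relative to Model 0. As $S_t$ is centred, the law of $(\eta_t,\nu_t)$ is unchanged.

Both models lie in $\mathcal P_0$ for large $L$ and $T$. Indeed, the conditional quantile is linear because $x_{it}$ is binary. Second moments of $\eta_t+u_{it}$ are bounded, and hence so are its conditional quantiles. The density (6) is bounded below on compact sets, and its derivatives of orders $0,\dots,s-1$ are bounded. In particular, the first coordinate of $\gamma_i$ is bounded away from one. Finally, reversing $\nu_t$ changes $F_i(0\mid x,B_t)$ by at least $c-C/J$ when the first coordinate of $x$ is one, and not at all otherwise. Since $\nu_t$ is independent of the rest of $B_t$, we get $(\Sigma_N)_{11}\ge c$. These constants depend only on $(\tau,p,s)$.

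**Step 3: the slopes are separated.** Given $x_{it}=0$, the law of $\eta_t+u_{it}$ is the same in both models. Given $x_{it}=1$, its density in Model 0 is $g(y)=Ef_*(y-\eta_t-\nu_t)$. For every fixed $\eta$ we have $E[S(q-\eta)S'(y-\eta)]=\mathcal K'(y-q)$. Its density in Model 1 is therefore $g(y)\{1+A\delta\mathcal K'(y-q)\}$. Integrating by parts, the distribution function at $q$ increases by
$$A\delta\Big\{g(q)\mathcal K(0)-\int_{-\infty}^qg'(y)\mathcal K(y-q)\,dy\Big\}.$$
The function $\mathcal K$ has an antiderivative bounded by $1/J$, and $|g'(q)|+\int|g''|\le C$. A second integration by parts bounds the last integral by $C/J$, while $g(q)\mathcal K(0)\ge c$. Both densities are bounded, so the first coordinates of $\beta_0$ in the two models differ by at least $cAJ^{-s}$.

**Step 4: what a cross section reveals.** Remove the conditioning of $\eta_t$ on $[-1,1]$ in both models, keeping the same $q$. This changes each joint law by at most $2/T$ in total variation. Give the statistician
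$$Z_t=W_t'\theta_0+\eta_t,\qquad O_t=\big(\nu_t,\omega_t,(X_{it},u_{it})_{i\le N}\big).$$
Together with $W$, these determine the data. In Model 0, $O_t$ is independent of $\eta_t$. Put $\hat S_t(y)=E_0[S_t(y)\mid O_t]$. In Model 1, the pair $(\eta_t,O_t)$ has relative density $1+A\hat S_t(q-\eta_t)$.

We claim that, in Model 0, $\hat S_t$ is centred and
$$E_0[\hat S_t(y)\hat S_t(y+h)]=\sum_{\lambda\in\Lambda}w_\lambda e^{\mathrm i\lambda h},\qquad w_\lambda\ge0,\quad\sum_\lambda w_\lambda\le\min(1,NJ^{1-2s}).\tag{7}$$

To see this, drop $t$ and put $v_i=(u_i-\omega)\bmod2\pi$. Given the shock and regressors, the $v_i$ are independent with densities
$$(2\pi)^{-1}\Big\{1+x_i\delta\sum_j\xi_j\varphi_j'(v)\Big\},$$
which do not involve $\omega$. By (6), the posterior means $\hat\xi_j=E_0[\xi_j\mid O]$ depend only on $(x_i,v_i)_{i\le N}$. They are therefore independent of $\omega$. Thus $\hat S(y)=\sum_j\hat\xi_j\varphi_j(y-\omega)$ is centred and stationary, with frequencies in $\Lambda$. By (5) and the Cauchy–Schwarz inequality, $E_0\hat S(0)^2\le\max_jE_0\hat\xi_j^2\le1$.

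Revealing all signs other than $\xi_j$ can only increase $E_0\hat\xi_j^2$. Given those signs and the regressors, let $p_\pm$ be the joint densities of $(v_i)_i$ when $\xi_j=\pm1$. The second moment of the posterior mean is then
$$\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le N\cdot\frac32\,\delta^2\cdot\frac1{2\pi}\int_0^{2\pi}(\varphi_j')^2\le NJ^{1-2s}.$$
The middle inequality uses subadditivity of squared Hellinger distance and the lower bound $2/3$ on the factor in braces. The last uses (5) and $|\lambda|<3J$. This proves (7).

**Step 5: the controls conceal the difference.** There are constants $C_1\ge1$ and $c_1>0$ such that, with $n_0=\lfloor c_1k/\log T\rfloor$, the event
$$\|W\|^2\le C_1T,\qquad \|W'v\|^2\ge\tfrac12k\|v\|^2\ \text{ for all $v\in\mathbb R^T$ with at most $n_0$ nonzero entries}\tag{8}$$
has probability at least $1-Ce^{-ck}$. These are the operator norm and restricted isometry bounds for sub-Gaussian matrices (Vershynin, 2012, Theorems 5.39 and 5.65). Fix $W$ in this event.

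In both models use the prior $\theta_0\sim\mathcal N(0,\sigma^2I/(C_1T))$, and put $\Omega=WW'/(C_1T)\preceq I$. In Model 0, the vector $\eta$ given $(Z,O)$ is Gaussian with covariance $\sigma^2\Xi$, where
$$\Xi=\Omega(I+\Omega)^{-1}\succeq\Omega/2.$$
The likelihood ratio of the two mixtures is
$$\mathcal L=E_0\Big[\prod_t\{1+A\hat S_t(q-\eta_t)\}\ \Big|\ Z,O\Big].$$

Let $\eta^{(1)},\eta^{(2)}$ be two conditionally independent posterior draws. The pair is independent of $O$, and $\eta^{(1)}-\eta^{(2)}\sim\mathcal N(0,2\sigma^2\Xi)$. Averaging first over $O$ and using (7),
$$E_0\mathcal L^2=E\prod_t\Big\{1+A^2\sum_\lambda w_\lambda e^{\mathrm i\lambda(\eta^{(1)}_t-\eta^{(2)}_t)}\Big\}=\sum_{v\in(\Lambda\cup\{0\})^T}e^{-\sigma^2v'\Xi v}\prod_{t:v_t\ne0}A^2w_{v_t}.$$

Now choose
$$J=\big\lceil(32C_1/\kappa)^{1/2}\log T\big\rceil,\qquad a^2=\frac{n_0}{6T},\qquad A=\min\big\{1,\ a\max(1,J^{s-1/2}N^{-1/2})\big\}.$$
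Then $A^2\sum_\lambda w_\lambda\le a^2\le1$. If $v$ has $j\le n_0$ nonzero entries, (8) gives
$$\sigma^2v'\Xi v\ge\frac{\sigma^2\kappa J^2j}{4C_1}\ge2j\log T.$$
For $j>n_0$, bound the exponential by one and use $\binom Tja^{2j}\le(eTa^2/j)^j\le2^{-j}$. Hence
$$E_0\mathcal L^2-1\le\sum_{j\ge1}T^{-j}+2^{-n_0}\longrightarrow0,$$
uniformly in $N$, $k$ and $W$ satisfying (8). The total variation distance between the two mixtures of the original models is therefore at most $1/5$ for large $T$. By Step 3, their slopes differ by at least
$$cAJ^{-s}=c\min\big\{J^{-s},\ a\max(J^{-s},(NJ)^{-1/2})\big\}\ge c'\varrho\,(\log T)^{-s-1/2}.$$

**Step 6: the parametric term.** For any $k$, take Model 0 with $\delta=0$ and $\theta_0=0$. Compare it with the model in which $P(\nu_t=1)=1/2+1/(10\sqrt T)$. Both lie in $\mathcal P_0$, as in Step 2. The distribution function given $x_{it}=1$ moves by at least $cT^{-1/2}$ at its $\tau$-quantile, and the one given $x_{it}=0$ does not move. So the slopes differ by at least $c'T^{-1/2}$. Pinsker's inequality bounds the total variation distance by $\sqrt2/10<1/5$.

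If two mixtures are within $1/5$ in total variation and their slopes are $2x$ apart, every estimator errs by at least $x$ with probability at least $2/5$ under one of them. For $k\ge\sqrt T$, use whichever of our two pairs is further apart. For $k<\sqrt T$, we have $\varrho\le T^{-1/2}$ and the second pair suffices. ∎

### A.2 Proof of Theorem 2

We treat one labelling of the blocks. Each block is analysed conditionally on the earlier ones. This is legitimate because the lemmas are uniform in their nonrandom inputs. Note that $R\log T\to0$.

**Step 1: least squares.** Condition on unit 1's regressors and errors, and partial out $(1,X_{1t})$. Then $\check\theta-\theta_0=(\tilde W'\tilde W)^{-1}\tilde W'e$. Here $\tilde W$ is an $n_1\times k$ standard Gaussian matrix, $n_1\ge n-p-1$, and $e$ is fixed with $\|e\|^2\le\sum_{t\in I_1}\epsilon_{1t}^2$. By rotation invariance and the inverse Wishart mean, this vector is centred with covariance $\|e\|^2I/\{n_1(n_1-k-1)\}$.

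Hence $\check\theta$, $\check\theta_5$ and $\check\theta_6$ are unbiased with covariance at most $CI/T$. In particular, $\|\check\theta-\theta_0\|\le R$ with probability tending to one, and we work on that event. Then $r_0=\|\tilde\theta-\theta_0\|^2\le4R^2$. Before clipping, $\hat r$ has conditional mean $r_0$ and variance at most $C(r_0/T+k/T^2)$. Thus
$$\hat r-r_0=o_p(T^{-1/2}).\tag{9}$$

**Step 2: the other pilots.** Put
$$d_{it}=\tilde\alpha_i-\alpha_{i0}+X_{it}'(\tilde\beta-\beta_0),\qquad \bar d_i=1\wedge(|\tilde\alpha_i-\alpha_{i0}|+\|\tilde\beta-\beta_0\|).$$
Lemma 4 with $r=\|\check\theta-\theta_0\|^2$ gives $N^{-1}\sum_i\bar d_i=O_p(R^2+T^{-1/2})$.

Let $S_{0i}$ and $S_{1i}$ be the averages over $I_3$ of $\frac12T^{1/3}1\{|e_{it}(\check\theta)|\le T^{-1/3}\}$ multiplied by $1$ and by $\ddot X_{it}$, respectively. Their means are within $C(T^{-1/3}+R+\bar d_i)$ of $f_i(0)$ and $0$. Their variances are at most $CT^{-2/3}$. Moreover, even when $S_{0i}=0$,
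$$f_i(0)\|\tilde\gamma_i-\gamma_i\|\le\|S_{1i}\|+2L|S_{0i}-f_i(0)|.$$
Hence $N^{-1}\sum_i\|\tilde\gamma_i-\gamma_i\|=O_p(R+T^{-1/3})$.

Holding the pilots fixed, define the $C$-Lipschitz function
$$\tilde G(r)=-\frac1N\sum_iE[(X_{it}-\tilde\gamma_i)F_i(d_{it}+\sqrt r\,\zeta\mid X_{it})].$$
Apply Lemma 5 to $F_i$ with $l=s$ and to $f_i$ with $l=s-1$. Uniformly in $r\ge0$ and $h\le4R^2$,
$$\|\nabla_h^M(\tilde G-G)(r)\|\le\frac CN\sum_i\big(R^s\|\tilde\gamma_i-\gamma_i\|+R^{s-1}\bar d_i\big)=O_p(R^{s+1})+o_p(T^{-1/2}).\tag{10}$$
Here we used $R^sT^{-1/3}\le R^{s+1}+T^{-1}$.

**Step 3: uniform accuracy of $\hat H$.** Because the controls are standard Gaussian, the mean of $\hat H(\theta,h)$ is
$$H(\theta,h)=\nabla_h^M\tilde G(\|\theta-\theta_0\|^2).$$
Let $D$ be the supremum of $\|\hat H-H\|$ over $\|\theta-\theta_0\|\le4R$ and $h\le4R^2$. We claim that
$$D=O_p(R^{s+1}+R^{3/2}N^{-1/2}+T^{-1}).\tag{11}$$

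Let $\bar H$ be the conditional mean of $\hat H$ given $\mathcal F$ and the pilots. It has the form $n^{-1}\sum_{t\in I_4}\chi_t(W_t'(\theta-\theta_0),\sqrt h)$, with i.i.d. summands. The functions $\chi_t$ are $C$-Lipschitz, and they are bounded by $CR^s$ by Lemma 5. Apply Hoeffding's inequality on a $T^{-1}$-net of $(\theta,\sqrt h)$, which has at most $(CT)^{k+1}$ points. Since $\|W\|=O_p(\sqrt T)$, passing to the net costs $O_p(T^{-1})$. Therefore
$$\sup\|\bar H-H\|=O_p(R^s\sqrt{\kappa\log T}+T^{-1})=O_p(R^{s+1}+T^{-1}).$$

The coefficients of $\nabla_h^M$ sum to zero. So $\hat H$ is a fixed linear combination, over $j\le M$, of the averages over $\zeta$ of
$$\frac1{Nn}\sum_{i,t}(X_{it}-\tilde\gamma_i)\big(1\{\epsilon_{it}\le u_{it}+\sqrt{jh}\,\zeta\}-1\{\epsilon_{it}\le u_{it}\}\big),$$
where $u_{it}=d_{it}+W_t'(\theta-\theta_0)$. Both arrays of thresholds lie in an $\mathcal F$-measurable space of dimension at most $k+2$. For each $\zeta$, Lemma 1(b) applies with $\delta=CR|\zeta|$ and $\ell\le CR^2/(N\wedge T^2)$. Averaging over $\zeta$ gives
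$$E\sup\|\hat H-\bar H\|\le C(R^{3/2}N^{-1/2}+T^{-1}),$$
which proves (11).

**Step 4: reflection.** The function $H(\cdot,h)$ is symmetric about $\theta_0$. At a net point within $1/T$ of $\theta_0$, the criterion $\mathcal C$ is therefore at most $2D+C/T$. The same bound holds at the minimiser $\tilde\theta$. Taking $v=\tilde\theta-\theta_0$ and $h=r_0$ in its definition yields
$$\|\nabla_{r_0}^M\tilde G(4r_0)-\nabla_{r_0}^M\tilde G(0)\|\le4D+C/T.$$
By (4), (10), (11) and $G(0)=0$,
$$\Big\|\sum_jc_jG(jr_0)\Big\|=O_p(R^{s+1}+R^{3/2}N^{-1/2})+o_p(T^{-1/2}).$$
By (4) and Lemma 5, the left side is also at most $CR^s$. It is thus $O_p(\varrho(\log T)^{(s+1)/2})+o_p(T^{-1/2})$.

**Step 5: extrapolation.** The fit $\hat\beta((j-1)\hat r)$ is the regression of Lemma 4 with noise variance $r_0+(j-1)\hat r\le CR^2$. By (9), we may replace this variance by $jr_0$ in the Lipschitz functions $G$ and $\Pi$ of that lemma. Since $\Pi$ has degree at most $M$, (4) gives $\sum_jc_j\Pi(jr_0)=\Pi(0)=0$. The output therefore equals
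$$\beta_0+\Gamma_N^{-1}\frac1n\sum_{t\in I_7}m_t+\Gamma_N^{-1}\sum_jc_jG(jr_0)+O_p(R^{s+1})+o_p(T^{-1/2}).$$
Now use Step 4 and $R^{s+1}\le\varrho(\log T)^{(s+1)/2}$, and average over the seven labellings. The unused periods change $\bar m$ by $O(1/T)$. ∎

### A.3 Proof of Theorem 3

**(i).** Apply Lemmas 2 and 3 with $z_{it}=0$ and $\lambda=0$. Then $\hat a_i=\hat\alpha_i-\alpha_{i0}$, $\hat b=\hat\beta-\beta_0$ and $\hat\Delta=\hat\theta-\theta_0$. Write $\hat z_t=W_t'\hat\Delta$. The quantities $\hat\delta$, $\|\hat\Delta\|$ and $\bar z$ of those lemmas are $O_p(\sqrt\kappa)$. The sum in (15) equals $T^{-1}\sum_tv_t\hat z_t+O(\bar z^2)$. As $v_t$ is bounded and independent of $W$, the matrix $T^{-1}\sum_tv_tW_t'$ has norm $O_p(\sqrt\kappa)$. This proves (i).

**(ii).** If $k\le T^{1/4}$, then $\kappa=o(T^{-1/2})$ and (i) suffices. Assume $k>T^{1/4}$.

We use two standard Gaussian matrix bounds. Chevet's inequality (Vershynin, 2018, Theorem 8.7.1) gives $E\sup_{\|v\|\le1}\|Wv\|_{\ell_3}\le C(\sqrt k+T^{1/3})$. Since $k\le T^{2/3}$, it follows that $T^{-1}\sum_t|\hat z_t|^3=O_p(\kappa^{3/2})$. Next, for bounded i.i.d. scalars $w_t$ independent of $W$, Bernstein's inequality on a $1/4$-net of the sphere gives
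$$\Big\|\frac1T\sum_tw_tW_tW_t'-E[w_t]I\Big\|=o_p(1).\tag{12}$$

Use the notation in the proof of Lemma 3. Let $\mathsf P$ project onto the span of the regressors in (2), including the unit dummies. We have $\mathsf P\hat\psi=0$, and $\log T/T=o(\kappa)$. Lemma 1(a) and (c) therefore show that
$$\mathsf P\big(\psi_{it}-F_{it}(\hat u_{it})+F_{it}(0)\big)_{i,t}\ \text{ has root mean square }o_p(\sqrt\kappa).\tag{13}$$

We first show that $\hat\delta=o_p(\sqrt\kappa)$. By (i), $\hat b=o_p(\sqrt\kappa)$. Put $y_{it}=X_{it}'\hat b+\hat z_t$. The time averages of $\psi_{it}$ have root mean square $O_p(T^{-1/2})$ over $i$. Those of $F_{it}(y_{it})-F_{it}(0)$ are bounded by
$$C(\|\hat b\|+\bar z^2)+\Big\|\frac1T\sum_tf_{it}W_t\Big\|\,\|\hat\Delta\|,$$
whose root mean square is $o_p(\sqrt\kappa)$. By (13), the time averages of $F_{it}(\hat a_i+y_{it})-F_{it}(y_{it})$ also have root mean square $o_p(\sqrt\kappa)$.

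The densities are nonnegative and $L$-Lipschitz, and $\max_iT^{-1}\sum_t|y_{it}|=o_p(1)$. So, with probability tending to one, each of these last averages is in absolute value at least
$$c(|\hat a_i|\wedge1)-\Big|\frac1T\sum_tf_{it}-f_i(0)\Big|.$$
The subtracted term has root mean square $O_p(T^{-1/2})$. Hence $\hat\delta=o_p(\sqrt\kappa)$.

Next,
$$|F_{it}(\hat u_{it})-F_{it}(0)-f_{it}\hat z_t|\le C(|\hat a_i|\wedge1+\|\hat b\|+|\hat z_t|^{3/2}),$$
and the right side has root mean square $o_p(\sqrt\kappa)$. Testing (13) against the controls and using (12), we obtain
$$\hat\Delta=\frac1{\bar fT}\sum_tW_t\bar\psi_t+o_p(\sqrt\kappa).$$

For bounded scalar sequences $w_t$ and $\tilde w_t$ independent of $W$, the inner product $(T^{-1}\sum_tw_tW_t)'(T^{-1}\sum_t\tilde w_tW_t)$ has conditional mean $\kappa T^{-1}\sum_tw_t\tilde w_t$. Its conditional variance is $O(k/T^2)=o(\kappa^2)$. Consequently,
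$$\frac1T\sum_tv_t\hat z_t=\kappa\frac{E[v_t\bar\psi_t]}{\bar f}+o_p(\kappa),\qquad \|\hat\Delta\|^2=\kappa\frac{E\bar\psi_t^2}{\bar f^2}+o_p(\kappa).$$
Since $s\ge3$, the sum in (15) equals $T^{-1}\sum_t(v_t\hat z_t+\frac12\dot v_t\hat z_t^2)+O_p(\kappa^{3/2})$. Applying (12) to the coordinates of $\dot v_t$ identifies it as $-\kappa\Gamma_N\mu_N+o_p(\kappa)$. Finally, $\hat\delta^2+\hat\delta\bar z=o_p(\kappa)$. ∎

## B Auxiliary Lemmas

Lemmas 2–4 maintain Assumptions 1 and 2.

**Lemma 1 (Indicator processes).** *Let $\epsilon_1,\dots,\epsilon_n$ be independent with absolutely continuous distribution functions $F_j$. Let $\mathcal U\subset\mathbb R^n$ be a subspace of dimension at most $d$, where $1\le d\le n$. Put $\ell=(d/n)\log(en/d)$, $\langle v,w\rangle=n^{-1}\sum_jv_jw_j$ and $\mathbb I(u)=(1\{\epsilon_j\le u_j\}-F_j(u_j))_j$.*

*(a) Almost surely, no $u\in\mathcal U$ agrees with $\epsilon$ in more than $d$ coordinates.*

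*(b) For fixed $w\in[-1,1]^n$, $E\sup|\langle w,\mathbb I(u)-\mathbb I(\tilde u)\rangle|\le C(\sqrt{\delta\ell}+\ell)$. The supremum is over $u,\tilde u\in\mathcal U$ with $n^{-1}\sum_j|F_j(u_j)-F_j(\tilde u_j)|\le\delta$.*

*(c) $E\sup\{|\langle w,\mathbb I(u)\rangle|:u,w\in\mathcal U,\ \langle w,w\rangle\le1\}\le C\sqrt\ell$.*

*Proof.* The projection of $\mathcal U$ onto any $d+1$ coordinates is Lebesgue null, which gives (a).

As $u$ varies, the sets $\{j:\epsilon_j\le u_j\}$ form a class of VC dimension at most $d$. By Sauer's lemma there are at most $e^{n\ell}$ of them. Let $\hat\pi$ be the largest fraction of coordinates at which the two indicators differ, over the pairs in (b). Symmetrisation and the maximal inequality for finitely many Rademacher sums bound the expectation in (b) by $C(\ell E\hat\pi)^{1/2}$. The same argument for the absolute differences of the indicators gives $E\hat\pi\le\delta+C(\ell E\hat\pi)^{1/2}$. Hence $E\hat\pi\le C(\delta+\ell)$, proving (b).

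For (c), restrict $w$ to a $1/2$-net with at most $5^d$ points, at the cost of a factor two, and use the same maximal inequality. ∎

**Lemma 2 (Average convergence rate).** *Let $z_{it}=\sqrt r\,\zeta_t+a_i^0+X_{it}'b^0$, where $r$, $\max_i|a_i^0|$ and $\|b^0\|$ are nonrandom and tend to zero. Suppose that, for some $\lambda\to0$,*
$$\max_i|E[F_i(z_{it}\mid X_{it})-\tau]|\le\lambda,\qquad \Big\|\frac1N\sum_iE[X_{it}\{F_i(z_{it}\mid X_{it})-\tau\}]\Big\|\le\lambda.$$
*Let $(\hat a,\hat b,\hat\Delta)$ be the FEQR coefficients of $\epsilon_{it}-z_{it}$ on $X_{it}$ and $k\ge0$ standard Gaussian controls, where $k=o(T)$. Put $\hat\delta^2=N^{-1}\sum_i(\hat a_i^2\wedge1)+\|\hat b\|^2$. Then*
$$\hat\delta^2+\|\hat\Delta\|^2=O_p\big((k+1)/T+\lambda^2\big).$$

*Proof.* Put $D_{it}=(1,X_{it}',W_t')'$, $d=(a,b',\Delta')'$ and $x_0^2=(k+1)/T$. Let $h_i$ be $E[X_{it}\{F_i(z_{it}\mid X_{it})-\tau\}]$ minus its average over $i$. Define the convex function
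$$Q_i(d)=\frac1T\sum_t\{\rho_\tau(\epsilon_{it}-z_{it}-D_{it}'d)-\rho_\tau(\epsilon_{it}-z_{it})\}-h_i'b.$$
Since $\sum_ih_i=0$, the vectors $\hat d_i=(\hat a_i,\hat b',\hat\Delta')'$ satisfy $\sum_iQ_i(\hat d_i)\le0$.

The gradient of $EQ_i$ at zero has norm at most $2\lambda$. Its nonlinear part is
$$E\int_0^{D_{it}'d}\{F_i(z_{it}+v\mid X_{it})-F_i(z_{it}\mid X_{it})\}\,dv.$$
We have $E(D_{it}'d)^2\ge c\|d\|^2$ and $E(D_{it}'d)^4\le C\|d\|^4$. By the Paley–Zygmund inequality, $P(|D_{it}'d|\ge c\|d\|)\ge c$. Also $f_i(\cdot\mid x)\ge1/(2L)$ on a fixed neighbourhood of zero, and $z_{it}\to_p0$. So, for some $c_2>0$,
$$EQ_i(d)\ge3c_2\|d\|^2-C\lambda^2\qquad\text{for }\|d\|\le1.\tag{14}$$

Let $Z_i(x)=\sup_{\|d\|\le x}|Q_i(d)-EQ_i(d)|$. The check function is $1$-Lipschitz. Symmetrisation and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give $EZ_i(x)^4\le Cx^4x_0^4$. Consider
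$$\Xi_i=\sup_{d:\|b\|\le1}\{c_2(\|d\|^2\wedge1)-Q_i(d)\}\ge0.$$
On the unit ball, (14) bounds the expression in braces by
$$C\lambda^2+Z_i(x_0)+\sum_{j\ge1}\big(Z_i(2^jx_0)-c_24^jx_0^2/2\big)_+.$$
Since $E(Z-y)_+\le EZ^4/y^3$, this has mean at most $C(\lambda^2+x_0^2)$.

Outside the unit ball, the expression is nonpositive for large $T$ whenever $Z_i(1)\le c_2$, by (14) and convexity. The opposite event has probability at most $Cx_0^4$. On it, the expression is at most $C+T^{-1}\sum_t|\epsilon_{it}-z_{it}|$, because $\rho_\tau\ge0$. The Cauchy–Schwarz inequality now gives $E\Xi_i\le C(\lambda^2+x_0^2)$.

If $\|\hat b\|\le1$, then $c_2\sum_i(\|\hat d_i\|^2\wedge1)\le\sum_i\Xi_i$. If $\|\hat b\|>1$, apply this inequality to $\hat d_i/\|\hat b\|$. The total objective remains nonpositive by convexity, and the left side is unchanged. Markov's inequality completes the proof. ∎

**Lemma 3 (Linearisation).** *In Lemma 2, let $\hat z_{it}=z_{it}+W_t'\hat\Delta$ and $\bar z^2=(NT)^{-1}\sum_{i,t}\hat z_{it}^2$. If $k\le N$ and $(\hat\delta+\bar z)\log T=o_p(1)$, then*
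$$\Gamma_N\hat b=\bar m-\frac1{NT}\sum_{i,t}\ddot X_{it}\{F_{it}(\hat z_{it})-F_{it}(0)\}+O_p(\hat\delta^2+\hat\delta\bar z)+o_p(T^{-1/2}).\tag{15}$$

*Proof.* As in CGW, we replace the score by its conditional mean and expand. Put $\hat u_{it}=\hat a_i+X_{it}'\hat b+\hat z_{it}$. This array lies in an $\mathcal F$-measurable space of dimension at most $N+p+k+1$. So Lemma 1 applies conditionally, with $\ell\le C\log T/T$.

By optimality, there is an array $\hat\psi_{it}\in[\tau-1,\tau]$ that is orthogonal to all regressors and unit dummies, and equals $\tau-1\{\epsilon_{it}\le\hat u_{it}\}$ at nonzero residuals. Lemma 1(a) then gives
$$\frac1{NT}\sum_{i,t}\ddot X_{it}(\tau-1\{\epsilon_{it}\le\hat u_{it}\})=O(1/T).$$
The average of $|F_{it}(\hat u_{it})-F_{it}(0)|$ is at most $C(\hat\delta+\bar z)=o_p(1/\log T)$. Hence Lemma 1(b) yields
$$\bar m=\frac1{NT}\sum_{i,t}\ddot X_{it}\{F_{it}(\hat u_{it})-F_{it}(0)\}+o_p(T^{-1/2}).$$

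Replace $\hat a_i$ by $a_i^\circ=\hat a_i1\{|\hat a_i|\le1\}$. This affects a fraction at most $\hat\delta^2$ of the units, and so costs $O(\hat\delta^2)$. With $y=a_i^\circ+X_{it}'\hat b$,
$$|F_{it}(\hat z_{it}+y)-F_{it}(\hat z_{it})-f_{it}y|\le L|y|(|y|+|\hat z_{it}|),$$
and the right side has average $O(\hat\delta^2+\hat\delta\bar z)$. Since $E[f_{it}\ddot X_{it}]=0$ and periods are independent,
$$\frac1{NT}\sum_{i,t}f_{it}\ddot X_{it}a_i^\circ=O_p(\hat\delta T^{-1/2}),\qquad \frac1{NT}\sum_{i,t}f_{it}\ddot X_{it}X_{it}'=\Gamma_N+O_p(T^{-1/2}).$$
Combining these relations gives (15). ∎

**Lemma 4 (FEQR with added aggregate noise).** *Let $(\hat\alpha_r,\hat\beta_r)$ be the FEQR of $Y_{it}-W_t'\theta_0-\sqrt r\,\zeta_t$ on $X_{it}$, where $\sqrt r\log T\to0$. There is a polynomial $\Pi$ of degree at most $M$, depending only on the model, with bounded coefficients and $\Pi(0)=0$, such that*
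$$\hat\beta_r-\beta_0=\Gamma_N^{-1}\{\bar m+G(r)\}+\Pi(r)+O_p(r^{(s+1)/2})+o_p(T^{-1/2}).$$
*Moreover, $N^{-1}\sum_i(|\hat\alpha_{r,i}-\alpha_{i0}|\wedge1)+\|\hat\beta_r-\beta_0\|=O_p(r+T^{-1/2})$.*

*Proof.* Write $F_i(u\mid x)-\tau=P_i(u\mid x)+\mathcal R_i(u\mid x)$, where $P_i$ is the Taylor polynomial of degree $s-1$ at zero. Then $|\mathcal R_i|\le C|u|^s$ and $|\partial_u\mathcal R_i|\le C|u|^{s-1}$.

Let $a_i(r)=\sum_{j=1}^Ma_{ij}r^j$, $b(r)=\sum_{j=1}^Mb_jr^j$ and $z_{it}=\sqrt r\,\zeta_t+a_i(r)+X_{it}'b(r)$. We choose the coefficients so that, uniformly in $i$,
$$EP_i(z_{it}\mid X_{it})=O(r^{M+1}),\qquad \frac1N\sum_iE[\ddot X_{it}P_i(z_{it}\mid X_{it})]=O(r^{M+1}).\tag{16}$$
Both expressions are polynomials in $r$ without constant term, because odd Gaussian moments vanish. For $j\le M$, their coefficients of $r^j$ are $f_i(0)(a_{ij}+\gamma_i'b_j)$ and $\Gamma_Nb_j$, respectively, plus terms involving only the coefficients of lower order. Setting these to zero successively determines $b_j$ and $a_{ij}$, with bounds free of $i$ and $N$. This gives (16).

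Write $\hat\alpha_{r,i}=\alpha_{i0}+a_i(r)+\hat a_i$ and $\hat\beta_r=\beta_0+b(r)+\hat b$. By (16) and the bound on $\mathcal R_i$, Lemma 2 applies with $k=0$ and $\lambda=Cr^{s/2}$. So $\hat\delta=O_p(T^{-1/2}+r^{s/2})$, which proves the last assertion.

Also $\bar z=O_p(\sqrt r)$. Hence Lemma 3 applies, with remainder $O_p(r^{(s+1)/2})+o_p(T^{-1/2})$. The sum in (15) is an i.i.d. average over periods, with variance $O(r/T)$. By (16) and the bound on $\partial_u\mathcal R_i$, its mean is
$$\frac1N\sum_iE[\ddot X_{it}\mathcal R_i(\sqrt r\,\zeta\mid X_{it})]+O(r^{(s+1)/2})=-G(r)-\Pi_1(r)+O(r^{(s+1)/2}).$$
Here $\Pi_1(r)=N^{-1}\sum_iE[\ddot X_{it}P_i(\sqrt r\,\zeta\mid X_{it})]$ is a polynomial of degree at most $M$ that vanishes at zero. Take $\Pi=b+\Gamma_N^{-1}\Pi_1$. ∎

**Lemma 5 (Differences in the noise variance).** *Let $g$ be bounded with $l\le2M$ continuous derivatives, and put $g_u(r)=Eg(u+\sqrt r\,\zeta)$. Then $|\nabla_h^Mg_u(r)|\le C\|g^{(l)}\|_\infty h^{l/2}$ for all $u$ and all $r,h\ge0$.*

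*Proof.* For $r=0$, expand $g$ about $u$ to degree $l-1$. The polynomial part of $g_u(jh)$ has degree at most $M-1$ in $j$, so $\nabla_h^M$ annihilates it. The Taylor remainder obeys the stated bound. For $r>0$, replace $u$ by $u+\sqrt r\,\zeta_1$ and average. ∎

## References

Arellano, M., A. Higgins and M. Weidner (2026): "Quantile methods in large panels with fixed effects," arXiv:2610.38665.

Bruna, J., O. Regev, M. J. Song and Y. Tang (2021): "Continuous LWE," *Proceedings of STOC*.

Cattaneo, M. D., M. Jansson and X. Ma (2019): "Two-step estimation and inference with possibly many included covariates," *Review of Economic Studies*, 86.

Chiang, H. D., A. F. Galvao and C.-M. Wei (2026): "Panel quantile regression with common shocks," arXiv:2602.19201.

Chiang, H. D., A. F. Galvao, C.-M. Wei and W. B. Wu (2026): "Two-way fixed-effects panel quantile regression," arXiv:2611.35144.

Chiang, H. D. and W. B. Wu (2026): "Bias correction and inference for panel quantile regression," arXiv:2610.36443.

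Cook, J. R. and L. A. Stefanski (1994): "Simulation-extrapolation estimation in parametric measurement error models," *Journal of the American Statistical Association*, 89.

Diakonikolas, I., D. M. Kane and A. Stewart (2017): "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," *Proceedings of FOCS*.

El Karoui, N. and E. Purdom (2018): "Can we trust the bootstrap in high-dimensions? The case of linear models," *Journal of Machine Learning Research*, 19.

Galvao, A. F., J. Gu and S. Volgushev (2020): "On the unbiased asymptotic normality of quantile regression with fixed effects," *Journal of Econometrics*, 218.

Ibragimov, R. and U. K. Müller (2010): "t-statistic based correlation and heterogeneity robust inference," *Journal of Business & Economic Statistics*, 28.

Ingster, Y. I. and I. A. Suslina (2003): *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer.

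Kato, K., A. F. Galvao and G. V. Montes-Rojas (2012): "Asymptotics for panel quantile regression models with individual effects," *Journal of Econometrics*, 170.

Koenker, R. (2004): "Quantile regression for longitudinal data," *Journal of Multivariate Analysis*, 91.

Koltchinskii, V. and M. Zhilova (2021): "Efficient estimation of smooth functionals in Gaussian shift models," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 57.

Ledoux, M. and M. Talagrand (1991): *Probability in Banach Spaces*, Springer.

Lin, L., F. Su, W. Mou, P. Ding and M. J. Wainwright (2024): "When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators," arXiv:2411.02909.

Mammen, E. (1996): "Empirical process of residuals for high-dimensional linear models," *Annals of Statistics*, 24.

Schuster, E. F. and J. A. Narvarte (1973): "A new nonparametric estimator of the center of a symmetric distribution," *Annals of Statistics*, 1.

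Vershynin, R. (2012): "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*, Cambridge University Press.

Vershynin, R. (2018): *High-Dimensional Probability*, Cambridge University Press.
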